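\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Convex Stochastic Bandits over a Bit-Constrained Channel:\\ The Trade-off between Regret and Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A server chooses actions in $\R^d$, a remote agent observes their noisy losses, and the agent can send the server only $b$ bits during $T$ rounds. For linear losses, learning a good action takes about as many bits as describing one. We show that convex losses are polynomially more expensive, and we determine the exponent. For budgets up to about $d^{7/5}$ and quasi-polynomial horizons, the minimax regret is $\tilde\Theta(T(d/b)^{3/2})$ for Lipschitz losses and $\tilde\Theta(T(d/b)^{3})$ for smooth losses. At horizon $T=d^{k}$, our bounds match within a factor $d^{O(1/k)}$. Thus average regret $\epsilon$ on Lipschitz losses costs about $d\epsilon^{-2/3}$ bits, whereas quantized subgradient methods use $d\epsilon^{-2}$ and the answer itself has only $d\log(1/\epsilon)$. For losses with condition number $\kappa$, regret of order $\sqrt T$ costs about $d\kappa^{1/3}\log T$ bits, which improves on the $d\sqrt{\kappa}\log T$ of quantized accelerated methods. The lower bounds hold for every encoder, even with unlimited memory and noiseless observations. The upper bounds rest on a coding scheme that keeps the server's error Gaussian, so that the agent can remove its effect by extrapolation.
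\end{abstract}

\section{Introduction}
In many learning systems, the device that observes outcomes and the device that makes decisions are joined by a slow link. Mitra, Hassani and Pappas~\cite{mitra} modeled this as a bandit problem, in the spirit of control under communication constraints~\cite{tatikonda}. A server picks the actions. An agent sees the rewards, remembers them, and sends encoded updates of its estimate. They showed that $O(d)$ bits per round preserve near-optimal regret for linear and generalized linear models. They then asked for the best regret under a fixed communication budget, and for the smallest budget that permits learning.

For linear models these questions are now well understood. On the unit ball, a total of $O(d\log T)$ bits gives near-optimal regret~\cite{salgia}, and this is the cost of writing down one sufficiently accurate action. The search for that action is essentially free, because a linear model can be learned from actions that are fixed in advance. A nonlinear loss may reveal its fine structure only near its minimum. The agent must then steer the server there, over the channel, before either of them knows where the minimum is. We study the most basic class with this feature.

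\emph{What is the smallest regret that can be achieved with $b$ bits when the loss is an unknown convex function?}

One solution is to send the server each iterate of an optimal first-order method, and to estimate gradients from repeated plays nearby. For average regret $\epsilon$, this uses $\tilde O(d\epsilon^{-2})$ bits for Lipschitz losses and $\tilde O(d\epsilon^{-1/2})$ bits for smooth ones. Doing the same with highly parallel methods~\cite{bubeck,resque} uses $\tilde O(d^{4/3}\epsilon^{-2/3})$ bits in the Lipschitz case, and cutting planes use $\tilde O(d^2)$. In the other direction, the standard bound for agents with memory is the counting bound $\Omega(d\log(1/\epsilon))$~\cite{tsitsiklis,salgia}. We close this gap in high dimension.

$\bullet$ \textbf{Algorithmic Contributions.} Our protocol, \texttt{IC-Ball}, lets the server follow the agent's iterate with an error that has a known Gaussian law. Moving the iterate by the typical size of this error costs $\tilde O(d)$ bits, however many iterations take place on the way. The agent recovers an almost exact gradient of a smoothed loss at its own iterate, although the server never plays near that point. As a result, a whole convex problem inside a small ball can be solved for about the price of sending one vector. Ball acceleration~\cite{ball,inside} then combines these local solutions.

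$\bullet$ \textbf{Theoretical Contributions.} Theorems~\ref{thm:upper} and~\ref{thm:lower} show that average regret $\epsilon$ costs $\tilde\Theta(d\epsilon^{-2/3})$ bits for Lipschitz losses and $\tilde\Theta(d\epsilon^{-1/3})$ bits for smooth losses. Theorem~\ref{thm:strong} treats losses with condition number $\kappa$, where the $d\log T$ of the linear case becomes $d\kappa^{1/3}\log T$. It also implies that $\mathrm{poly}(d)\sqrt T$ regret for smooth convex bandits requires $\tilde\Omega(d^{7/5})$ bits at polynomial horizons. So a budget proportional to the dimension does not suffice.

These results have two limits. The lower bounds stop at about $d^{7/5}$ bits. The upper bounds match them up to logarithms once $\log T\gtrsim\log^2d$, and lose a factor $d^{O(1/k)}$ at horizon $T=d^k$.

\textbf{Further Related Work.} Bandits with limited feedback have been studied for finitely many arms~\cite{hanna} and for linear models with one bit per batch~\cite{lau}. Logarithmic budgets also arise in adaptive linear-quadratic control~\cite{han}. In first-order optimization, $d\epsilon^{-2}$ bits is the optimal order when the encoder cannot remember past gradients~\cite{ratq,acharya}. An analogous bound holds for zero-respecting methods with worst-case contractive compressors~\cite{safeef}. Compressed and quantized accelerated methods are studied in~\cite{acgd,lin}. In~\cite{lin} the worker evaluates gradients at points that the server does not know, which our model forbids.

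Our hard instance combines three known devices: Nemirovski's chain~\cite{nemirovski}, a version of the wall function of Bubeck et al.~\cite{bubeck}, and the hidden random subspace of Marsden et al.~\cite{marsden}. The observation that independent vectors near a random subspace carry $\Omega(d)$ bits each also comes from~\cite{marsden}, where it yields trade-offs between memory and queries; see~\cite{menart} for recent progress on those. In our setting memory is unlimited and the number of queries may be super-polynomial. The exponent $2/3$ is known as the complexity of ball oracles~\cite{ball}. To our knowledge, its role in communication is new.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, and $\log$ for the natural logarithm. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Throughout, $T\ge d\ge2$.

\section{Model and Problem Formulation}
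At round $t\in[T]$, the server plays $a_t\in\R^d$. The agent sees $a_t$ and
\[
y_t=f(a_t)+\eta_t ,
\]
where the $\eta_t$ are i.i.d.\ with mean zero and variance at most one. The server does not see $y_t$. The regret is
\[
R_T=\E\sum_{t=1}^T\big(f(a_t)-f(x_*)\big),
\]
where $x_*$ minimizes $f$.

\begin{assumption}
The loss $f:\R^d\to\R$ is convex and has a minimizer with $\|x_*\|\le1$. It lies in one of the following known classes.
\begin{enumerate}
\item[(i)] $\cF_1$: $f$ is $1$-Lipschitz.
\item[(ii)] $\cF_2$: $\nabla f$ is $1$-Lipschitz.
\item[(iii)] $\mathcal S_\kappa$: $f\in\cF_2$, and $f$ is $(1/\kappa)$-strongly convex.
\end{enumerate}
\end{assumption}

\textbf{Communication constraints.} As in~\cite{mitra}, only the link from the agent to the server is limited. We therefore let the two share a random seed. After any round the server may request one bit, and it may do so at most $b$ times. The reply is an arbitrary function of everything the agent has seen. The server's actions and requests are functions of the seed and the bits received. We write $R_T^*(\cF,b)$ for the minimax regret of such protocols on a class $\cF$.

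Since the server decides when the channel is used, timing carries no information. Our lower bounds use only the following consequence: \emph{for a fixed seed, the server has at most $2^b$ possible action sequences.}

\textbf{Challenges.} An agent that could choose the actions would find a good one and send it with $O(d\log(1/\epsilon))$ bits. A stronger lower bound must therefore charge for the intermediate actions. A better protocol must avoid paying $\Omega(d)$ bits for each iteration. But then the server's error persists over many iterations, the iterates adapt to it, and it no longer averages out like noise.

\section{Information-Constrained Ball Acceleration}\label{sec:alg}
\texttt{IC-Ball} has a search phase, after which the server plays the point found. We describe the search for a convex $f$ such that
\begin{equation}\label{eq:normal}
f(0)=0,\qquad \|g\|\le1+\|x\|\quad\text{for all }x\text{ and all }g\in\partial f(x),
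\end{equation}
with noise variance at most $V$, where $V\ge1$. Losses in $\cF_1$ and $\cF_2$ satisfy the second condition. We obtain the first, with $V=2$, by following each play with a play of the origin and subtracting the two observations.

The inputs are an accuracy $\epsilon\in(0,1/4]$, a smoothing radius $\rho\in[\epsilon,1]$, and a parameter $\alpha\in(0,1]$ that trades rounds for bits. Set
\[
\Lambda=d/\epsilon,\qquad \ell=\log\Lambda,\qquad \sigma=\rho/\sqrt d,\qquad \tau=\Lambda^{-\alpha}/8,\qquad r=\tau\rho .
\]
For $Y\sim\cN(0,I_d)$, define the smoothed loss $F(x)=\E f(x+\sigma Y)$, and let $\Psi(x)=(F(x),\nabla F(x))$.

$\bullet$ \textbf{Planning at the Agent.} The agent runs a deterministic procedure, the \emph{planner}, that asks for approximate values of $\Psi$. It makes many queries, but they lie on a small number of short paths.

\begin{lemma}[\textbf{Short Query Paths}]\label{lem:planner}
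There are $\nu=\Theta(\epsilon^2)$, $m=\Theta(\epsilon^{-4})$, $K=O(r^{-2/3}\ell^2)$ and a planner with the following properties, provided that each query $x$ is answered within distance $\nu$ of $\Psi(x)$. All queries have norm at most $4$. They form at most $K$ consecutive groups of at most $m$ queries. The polygonal path through each group has length at most $2r\log m$. The output $x^\circ$ is one of the queries, and $F(x^\circ)\le\min_{\|x\|\le1}F(x)+2\epsilon$.
\end{lemma}

$\bullet$ \textbf{Encoding with Gaussian Error.} The agent moves a point $u$ along the current path in steps of arc length $\tau\sigma$. The server holds an \emph{anchor} $z=u+\tau\sigma\xi$, and the encoder keeps $\xi$ standard Gaussian. It uses one primitive (Lemma~\ref{lem:send}): if the agent knows $w$ with $\|w\|\le W$, then $O(W^2+\log(2/\delta))$ bits give both parties a sample $\zeta$ whose law is within total variation $\delta$ of $\cN(w,I_d)$.

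A group begins with a \emph{jump}. The agent sends the point $\bar u\in\tau\sigma\mathbb Z^d$ nearest to $u$. It then applies the primitive to $w=(u-\bar u)/(\tau\sigma)$, and the server sets $z=\bar u+\tau\sigma\zeta$.

For a \emph{step} from $u$ to $u^+$, only an innovation is sent, as in~\cite{mitra}. With $\beta=d^{-1/2}$, the parties use
\begin{equation}\label{eq:step}
w=\frac{u^+-u}{\tau\sigma\sqrt\beta}-\frac{1-\sqrt{1-\beta}}{\sqrt\beta}\,\xi,\qquad z^+=z+\tau\sigma\sqrt\beta\,\zeta .
\end{equation}
The new error is $\xi^+=\sqrt{1-\beta}\,\xi+\sqrt\beta\,(\zeta-w)$. If $\zeta$ has exactly the intended law, then $\xi^+$ is again standard Gaussian. Moreover,
\begin{equation}\label{eq:w}
\|w\|\le d^{1/4}+d^{-1/4}\|\xi\| .
\end{equation}
A step thus costs $\tilde O(\sqrt d)$ bits. Since $r=\tau\sigma\sqrt d$, a group needs only $\tilde O(\sqrt d)$ steps.

$\bullet$ \textbf{Removing the Encoding Error.} The server plays \emph{probes} $a_s\sim\cN(z,(1-\tau^2)\sigma^2I_d)$. To answer a query $x$ with $\|x-u\|\le\tau\sigma$, the agent forms
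\[
\xi_x=\frac{z-x}{\tau\sigma},\qquad Y_s=\frac{a_s-x}{\sigma},\qquad p_t=\text{density of }\cN\big(t\xi_x,(1-t^2)I_d\big).
\]
The $Y_s$ have density $p_\tau$, whereas $\Psi(x)$ is an expectation under $p_0$. Reweighting directly from $p_\tau$ to $p_0$ would need about $e^{\tau^2d}$ samples. The agent instead reweights to values of $t$ very close to $\tau$, and applies Richardson extrapolation to reach $t=0$. For an integer $J\ge1$ and $0\le j\le J$, let
\[
t_j=\tau\Big(1-\frac{j}{Jd}\Big),\qquad c_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j}.
\]
From $N=\lceil V(ed/\tau)^{2J}\rceil$ probes, the agent computes
\begin{equation}\label{eq:est}
\widehat\Psi=\frac1N\sum_{s=1}^N y_s\,\Big(1,\frac{Y_s}{\sigma}\Big)\sum_{j=0}^Jc_j\frac{p_{t_j}(Y_s)}{p_\tau(Y_s)} .
\end{equation}
It rounds $\widehat\Psi$ to a cubic grid of spacing $\nu/\sqrt{d+1}$, with a fresh uniformly random offset, and passes the result to the planner.

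\begin{algorithm}[h]
\caption{Search phase of \texttt{IC-Ball}}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Parameters:} $J=\lceil C_0/\alpha\rceil$, $\delta=\Lambda^{-C_0}$, $S=\lceil2\sqrt d\log m\rceil$, for a large constant $C_0$.
\For{each of the $K$ groups}
\For{$s=0,\dots,S$}
\State If $s=0$, the agent jumps to the first query of the group. Otherwise it makes a step.
\State The server plays $mN$ probes around its anchor.
\State While the group's next query is less than $\tau\sigma$ ahead of $u$ in arc length, the agent answers it by rounding \eqref{eq:est}, using $N$ of these probes not used before.
\EndFor
\EndFor
\State The agent sends a point $\hat x$ with $\|\hat x-x^\circ\|\le\epsilon/7$.
\end{algorithmic}
\end{algorithm}

The schedule is fixed. The server plays the origin while it receives bits, and unused steps and groups leave $u$ in place. If the planner exceeds the limits of Lemma~\ref{lem:planner}, or if $\|\xi\|>C_0\sqrt{d\ell}$, the agent sends zeros from then on. The server projects its anchor onto the centered ball of radius $4+C_0\sqrt\ell$, and $\hat x$ onto the one of radius $5$.

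\begin{remark}[\textbf{Need for Rounding}]
Extrapolation works when the error is Gaussian given the query. The queries, however, are computed from earlier estimates that involve almost the same error. Rounding breaks this dependence. With high probability it returns the rounded value of the true $\Psi(x)$, so the planner follows a trajectory that does not depend on the error at all. This use of random rounding goes back to Saks and Zhou~\cite{saks}, and is also common in replicable learning~\cite{ilps}.
\end{remark}

\section{Analysis of the \texttt{IC-Ball} Algorithm}
\begin{theorem}[\textbf{Regret of \texttt{IC-Ball}}]\label{thm:upper}
Let $p\in\{1,2\}$, $\epsilon\in(0,1/4]$, $\alpha\in(0,1]$ and $\Lambda=d/\epsilon$. Suppose that
\[
b\ge C\,d\,\epsilon^{-2/(3p)}\,\Lambda^{\alpha}\log^4\Lambda\qquad\text{and}\qquad T\ge\Lambda^{C/\alpha}.
\]
Then \texttt{IC-Ball} with $\rho=\epsilon^{1/p}$ has $R_T\le C\epsilon T$ for every $f\in\cF_p$.
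\end{theorem}

\textbf{Discussion.} A constant $\alpha$ gives a polynomial horizon. The choice $\alpha=1/\log\Lambda$ gives $\tilde O(d\epsilon^{-2/(3p)})$ bits at a quasi-polynomial horizon. In both cases the protocol solves about $r^{-2/3}$ local problems and pays about $d$ bits for each.

\textbf{Outline of the proof.} The details are in Appendix~\ref{app:upper}.

$\bullet$ \textbf{Step 1.} We prove Lemma~\ref{lem:planner} by solving each local problem with a method that queries running averages. A running average moves a distance $O(r\log m)$ in $m$ iterations.

$\bullet$ \textbf{Step 2.} We show that extrapolation cancels the first $J$ Hermite components of the bias caused by the encoding error.

\begin{lemma}[\textbf{Accuracy of Extrapolation}]\label{lem:extra}
Assume \eqref{eq:normal}, and fix $x$ with $\|x\|\le4$. If $\xi_x\sim\cN(v,I_d)$ with $\|v\|\le1$, then $\E\|\widehat\Psi-\Psi(x)\|\le C(d/\rho)(2\tau)^J$.
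\end{lemma}

$\bullet$ \textbf{Step 3.} We couple the protocol with an ideal process in which the planner receives rounded true values. This yields the following guarantee.

\begin{lemma}[\textbf{Search Guarantee}]\label{lem:search}
For every $f$, Algorithm~\ref{alg} uses $O(d\rho^{-2/3}\Lambda^\alpha\ell^4)$ bits and at most $V\Lambda^{C/\alpha}$ rounds. Its actions satisfy $\E\|a_t\|^2=O(\ell)$, and $\|\hat x\|\le5$. If $f$ is convex and satisfies \eqref{eq:normal}, then with probability at least $1-\epsilon$,
\[
f(\hat x)\le\min_{\|x\|\le1}F(x)+3\epsilon .
\]
\end{lemma}

\section{Polynomially Many Bits per Dimension are Necessary}
\begin{theorem}[\textbf{Lower Bound}]\label{thm:lower}
Let $p\in\{1,2\}$, and suppose that $d\le b\le c\,d\,(d/\log T)^{2/5}$. Then, even without observation noise,
\[
R_T^*(\cF_p,b)\ge c\,T\,(d/b)^{3p/2}.
\]
\end{theorem}

\begin{corollary}[\textbf{Trade-off between Regret and Bits}]
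If in addition $\log T\ge C\log^2d$, then
\[
c\,T\Big(\frac db\Big)^{3p/2}\le R^*_T(\cF_p,b)\le C\,T\Big(\frac{d\log^4d}{b}\Big)^{3p/2}.
\]
If only $T\ge d^k$ for some $k\ge C$, the upper bound holds with an extra factor $d^{C/k}$.
\end{corollary}
\begin{proof}
Put $\epsilon=(Cd^{1+3\alpha}\log^4(d)/b)^{3p/2}$. If $\epsilon>1/4$, play the origin. Otherwise $\Lambda\le d^3$, and Theorem~\ref{thm:upper} applies with $\alpha=1/\log d$ in the first case and $\alpha=C/k$ in the second.
\end{proof}

\textbf{Discussion.} Theorem~\ref{thm:lower} rules out any protocol whose regret decays exponentially in $b/d$, which is what the counting bound would allow. Some upper limit on $T$ is unavoidable. When $T$ is exponential in $d\log(1/\epsilon)$, the server can sweep a net without any communication, and the agent need only name the best point.

\textbf{Outline of the proof.} The details are in Appendix~\ref{app:lower}.

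$\bullet$ \textbf{Step 1.} We hide $n\asymp b/d$ orthonormal directions inside a random subspace of dimension $d/2$. The loss reveals them one at a time. To pass a direction, the server must move by $\gamma\asymp n^{-3/2}$ along it, while staying within a small multiple of $\gamma$ of the subspace.

$\bullet$ \textbf{Step 2.} The $n$ actions that achieve this are almost in the subspace, and each is at distance $\Omega(\gamma)$ from the span of the earlier ones.

$\bullet$ \textbf{Step 3.} A fixed list of $n$ vectors has this property with probability $2^{-\Omega(dn)}$. The server can produce only $2^bT^n$ lists. It therefore fails to pass some direction, and loses $\Omega(\gamma)$ in every round. Smoothing and rescaling the instance gives the case $p=2$.

\section{Extension to Strongly Convex Losses}
We now return to the goal of~\cite{mitra}, namely regret that grows as $\sqrt T$.

\begin{theorem}[\textbf{Bits for Square-Root Regret}]\label{thm:strong}
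Let $\kappa\ge2$.
\begin{enumerate}
\item[(i)] For each $\alpha\in(0,1]$, there is a protocol with $R_T\le(d\kappa)^{C/\alpha}\sqrt{T\log T}$ on $\mathcal S_\kappa$ that uses
\[
O\big(d\,\kappa^{1/3}\,(d\kappa)^\alpha\log^5(d\kappa)\,\log T\big)\ \text{bits}.
\]
\item[(ii)] Suppose that $T\ge d^6$ and $C\le\kappa\le c(d/\log T)^{6/5}$. Every protocol with $R_T\le T^{3/4}$ on $\mathcal S_\kappa$ has
\[
b\ge c\,d\,\kappa^{1/3}\,\frac{\log T}{\log\kappa}.
\]
\end{enumerate}
\end{theorem}

\textbf{Discussion.} Take $\alpha=1/\log(d\kappa)$ and $\log T\ge C\log^2d$. In the range of (ii), the two parts then determine the budget as $d\kappa^{1/3}\log T$, up to powers of $\log d$. Since $\mathcal S_\kappa\subset\cF_2$, the largest permitted $\kappa$ gives the bound $\tilde\Omega(d^{7/5})$ stated in the introduction. The prefactor of the regret in (i) is large, and we do not claim that its dependence on $d$ is optimal. The proof is in Appendix~\ref{app:strong}.

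\section{Conclusion and Future Directions}
For convex losses, steering the server to a good action costs polynomially more than describing that action. The cost is about $d\rho^{-2/3}$ bits, where $\rho$ is the size of the perturbation that the target accuracy tolerates. Three questions remain open. The first is the trade-off for budgets between $d^{7/5}$ and $d^2$. The second is whether the factor $d^{O(1/k)}$ at horizon $d^k$ can be removed, or whether rounds and bits really trade against each other. The third is how the cost changes when the loss is a sum of terms observed by different agents.

\begin{thebibliography}{99}\small
\bibitem{mitra} A. Mitra, H. Hassani, G. J. Pappas. Linear stochastic bandits over a bit-constrained channel. arXiv:2203.01198, 2022.
\bibitem{tatikonda} S. Tatikonda, S. Mitter. Control under communication constraints. \emph{IEEE Trans. Automatic Control}, 2004.
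\bibitem{salgia} S. Salgia, Q. Zhao. Distributed linear bandits under communication constraints. \emph{ICML}, 2023.
\bibitem{bubeck} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
\bibitem{resque} Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. \emph{FOCS}, 2023.
\bibitem{tsitsiklis} J. N. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. \emph{J. Complexity}, 1987.
\bibitem{ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
\bibitem{inside} Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. \emph{COLT}, 2021. arXiv:2105.01778.
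\bibitem{hanna} O. A. Hanna, L. F. Yang, C. Fragouli. Solving multi-arm bandit using a few bits of communication. \emph{AISTATS}, 2022.
\bibitem{lau} I. Lau, D. McMorrow, K. Jamieson, J. Scarlett. Batched stochastic linear bandits with 1-bit communication constraints. arXiv:2605.30976, 2026.
\bibitem{han} B. Han, V. Kostina, B. Hassibi. Quantized online LQR. arXiv:2604.11930, 2026.
\bibitem{ratq} P. Mayekar, H. Tyagi. RATQ: A universal fixed-length quantizer for stochastic optimization. \emph{AISTATS}, 2020.
\bibitem{acharya} J. Acharya, C. L. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: Can adaptive processing of gradients help? arXiv:2104.00979, 2021.
\bibitem{safeef} R. Islamov, Y. As, I. Fatkhullin. Safe-EF: Error feedback for nonsmooth constrained optimization. \emph{ICML}, 2025.
\bibitem{acgd} Z. Li, D. Kovalev, X. Qian, P. Richt\'arik. Acceleration for compressed gradient descent in distributed and federated optimization. \emph{ICML}, 2020.
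\bibitem{lin} C.-Y. Lin, V. Kostina, B. Hassibi. Differentially quantized gradient methods. \emph{IEEE Trans. Information Theory}, 2022.
\bibitem{nemirovski} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 1994.
\bibitem{marsden} A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. \emph{COLT}, 2022.
\bibitem{menart} M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem{saks} M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{J. Computer and System Sciences}, 1999.
\bibitem{ilps} R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem{harsha} P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. \emph{IEEE Trans. Information Theory}, 2010.
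\bibitem{versh} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{quasi} Yu. Nesterov, V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. \emph{J. Optimization Theory and Applications}, 2015.
\bibitem{cutkosky} A. Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.
\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\end{thebibliography}

\appendix
\section{Supporting Technical Results}
\begin{lemma}[\textbf{Ball Acceleration}; {\cite[Theorem 1]{inside}}]\label{lem:ball}
Let $G:\R^d\to\R$ be convex and $7$-Lipschitz, and let $r,\epsilon\in(0,1]$. Suppose that an oracle, given a center $\bar x$ and $\lambda>0$, returns a minimizer of $G(x)+\frac\lambda2\|x-\bar x\|^2$ over $\|x-\bar x\|\le r$, up to additive error $c\epsilon^2r$. There is a deterministic algorithm, accessing $G$ only through this oracle, that makes $O(r^{-2/3}\log^2(7/(\epsilon r)))$ calls, all with $\lambda=O(1/r)$ and $\|\bar x\|\le3$. Either the origin or one of the answers has value at most $\min_{\|x\|\le1}G(x)+\epsilon$.
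\end{lemma}
This is the cited theorem with $x_0=0$ and $R=1$. Its calls tolerate an error $\lambda\delta^2/2$ with $\delta=\Omega(\epsilon/\lambda)$, and this error is $\Omega(\epsilon^2r)$. The bound on $\bar x$ can be read from Algorithm~1 of~\cite{inside}: each center is a convex combination of a point of the unit ball and a point within distance $2$ of it.

The next result is a fixed-length form of channel simulation by rejection sampling~\cite{harsha}.

\begin{lemma}[\textbf{Sending a Gaussian Sample}]\label{lem:send}
Let $W$ and $\delta\in(0,1)$ be known to both parties, and let the agent hold $w$ with $\|w\|\le W$. With shared randomness and $O(W^2+\log(2/\delta))$ bits, they can agree on a sample whose law is within total variation $\delta$ of $\cN(w,I_d)$.
\end{lemma}
\begin{proof}
Let $L(\zeta)=\exp(\ip w\zeta-\|w\|^2/2)$ and $H=2e^{W^2}/\delta$. The parties share $\lceil2H\log(2/\delta)\rceil$ standard Gaussian vectors. The agent accepts each with probability $\min\{1,L/H\}$, and sends the first accepted index, or an arbitrary index if there is none. Under $\cN(w,I_d)$, the mean of $L$ is $e^{\|w\|^2}$. Markov's inequality therefore gives
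\[
\pi:=\E_{\cN(0,I_d)}\min\{L,H\}\ge\P_{\cN(w,I_d)}(L\le H)\ge1-\delta/2 .
\]
Each vector is accepted with probability $\pi/H\ge1/(2H)$, so all are rejected with probability at most $\delta/2$. An accepted vector has density $\min\{L,H\}/\pi$ relative to $\cN(0,I_d)$. Its law is within $1-\pi\le\delta/2$ of the target.
\end{proof}

\begin{lemma}[\textbf{Random Directions and Subspaces}]\label{lem:random}
Let $d\ge C$ and $n\le d/10$.
\begin{enumerate}
\item[(a)] Let $v$ be uniform on the unit sphere of a subspace of dimension at least $d/4$. Let $P$ be a fixed orthogonal projection of rank at most $2k$, where $k\ge1$. If $d\omega^2\ge32$, then $\P(\|Pv\|>\omega\sqrt k)\le2e^{-cd\omega^2}$.
\item[(b)] Let $A$ be a $\lfloor d/2\rfloor\times d$ matrix of independent standard Gaussians. Then $\P(\|A\|>3\sqrt d)\le e^{-d/2}$. For a fixed $U\in\R^{d\times n}$ of rank $n$,
\[
\P\Big(\det(U^\top A^\top AU)\le(d/16)^n\det(U^\top U)\Big)\le2^{-n\lfloor d/8\rfloor}.
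\]
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), $\E\|Pv\|\le\sqrt{8k/d}\le\omega\sqrt k/2$, and the claim follows from concentration on the sphere. The norm bound in (b) is also standard; see~\cite{versh} for both. For the determinant, we may assume that $U$ has orthonormal columns. Then $AU$ is a standard Gaussian matrix. By Gram--Schmidt, its Gram determinant is a product of $n$ independent $\chi^2_k$ variables, each with $k\ge3d/8$. For $s=\lfloor d/8\rfloor$, we have $\E(\chi_k^2)^{-s}=\prod_{j=1}^s(k-2j)^{-1}\le(d/8)^{-s}$. Now apply Markov's inequality.
\end{proof}

We also use standard properties of the Moreau envelope
\[
\mathrm{env}_\lambda g(a)=\min_x\Big\{g(x)+\frac{\|x-a\|^2}{2\lambda}\Big\}
\]
of a convex $g:\R^d\to\R$. The minimizing $x$, called the proximal point of $a$, is characterized by $(a-x)/\lambda\in\partial g(x)$. The envelope is convex, its gradient is $(1/\lambda)$-Lipschitz, and it has the same minimum and minimizers as $g$. It inherits any Lipschitz bound on $g$. If $g$ is $\mu$-strongly convex, then the envelope is $\mu/(1+\lambda\mu)$-strongly convex.

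\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:planner}]
By \eqref{eq:normal}, $\|\nabla F(x)\|\le2+\|x\|$. Let $G$ be the supremum of the tangent planes of $F$ at points of norm at most $5$. Then $G$ is convex and $7$-Lipschitz, and it equals $F$ at those points. The planner applies Lemma~\ref{lem:ball} to $G$. Since $r\ge\epsilon/(8\Lambda)$, there are $O(r^{-2/3}\ell^2)$ calls.

Each call becomes one group, solved by the averaging method of~\cite{quasi,cutkosky}. Let $\Phi(x)=F(x)+\frac\lambda2\|x-\bar x\|^2$, and let $\mathcal B$ be the ball of radius $r$ about $\bar x$. On $\mathcal B$ we have $\|x\|\le4$ and $\|\nabla\Phi\|=O(1)$. Start from $w_1=\bar x$. At iteration $s\le m$, query $x_s=\frac1s\sum_{j\le s}w_j$ and form a vector $g_s$ within $\nu$ of $\nabla\Phi(x_s)$. Let $w_{s+1}$ be the projection of $w_s-(r/\sqrt m)g_s$ onto $\mathcal B$.

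Since $w_s=x_s+(s-1)(x_s-x_{s-1})$, convexity gives, for every $x\in\mathcal B$,
\[
s\Phi(x_s)-(s-1)\Phi(x_{s-1})-\Phi(x)\le\ip{\nabla\Phi(x_s)}{w_s-x}\le\ip{g_s}{w_s-x}+2r\nu .
\]
The regret bound of projected online gradient descent gives $\sum_s\ip{g_s}{w_s-x}=O(r\sqrt m)$. Summing over $s$, we obtain $\Phi(x_m)-\min_{\mathcal B}\Phi\le Cr(m^{-1/2}+\nu)$. This meets the required tolerance for suitable $m=\Theta(\epsilon^{-4})$ and $\nu=\Theta(\epsilon^2)$. Also $\|x_s-x_{s-1}\|\le2r/s$, so the path has length at most $2r\log m$.

The planner queries the origin in one further group, and outputs the query with the smallest reported value. This choice loses at most $2\nu\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
The density of $\cN(v,I_d)$ relative to $\cN(0,I_d)$ has second moment at most $e$. By Cauchy--Schwarz, it suffices to bound the root-mean-square error when $\xi_x$ is standard Gaussian. In that case each $Y_s$ is standard Gaussian too.

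Let $H(y)=f(x+\sigma y)\,(1,y/\sigma)$. Gaussian integration by parts gives $\E H(Y)=\Psi(x)$. By \eqref{eq:normal}, $|f(a)|\le\|a\|+\|a\|^2/2$. Hence, for each fixed $k$, the $L^k$ norm of $f(x+\sigma Y)$ is $O(1)$, and that of $(1,Y/\sigma)$ is $O(d/\rho)$.

\textbf{Bias.} Write $H=\sum_{k\ge0}H_k$ for the orthogonal Hermite expansion, so that $H_0=\Psi(x)$. Mehler's formula~\cite{janson} states that $\int Hp_t=\sum_kt^kH_k(\xi_x)$. Therefore
\[
\E[\widehat\Psi\mid\xi_x]=\sum_{k\ge0}e_kH_k(\xi_x),\qquad e_k=\sum_{j=0}^Jc_jt_j^k .
\]
The $c_j$ are the Lagrange weights for evaluation at $0$. So $e_0=1$, and $e_k=0$ for $1\le k\le J$. For $k>J$, all nodes lie in $[0,\tau]$, and the remainder formula for polynomial interpolation gives
\[
|e_k|\le\binom{k}{J+1}\tau^{k-J-1}\prod_{j=0}^Jt_j\le(2\tau)^k\le(2\tau)^J .
\]
By orthogonality, the bias has $L^2$ norm at most $(2\tau)^J\|H\|_{L^2}\le C(d/\rho)(2\tau)^J$.

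\textbf{Variance.} The nodes are spaced $\tau/(Jd)$ apart, so
\[
\sum_j|c_j|\le\sum_j\frac{(Jd)^J}{j!\,(J-j)!}=\frac{(2Jd)^J}{J!}\le(2ed)^J .
\]
As a function of $(\xi_x,Y_s)$, the weight $L_j=p_{t_j}(Y_s)/p_\tau(Y_s)$ is the likelihood ratio between $d$ independent standard normal pairs with correlation $t_j$ and the same with correlation $\tau$. Diagonalize each pair. Then $L_j$ becomes a product of $2d$ independent ratios of centered normal densities. Their variance ratios are $(1\pm t_j)/(1\pm\tau)=1+h$, where $|h|\le1/(7d)$. A Gaussian integral shows that each factor has fourth moment
\[
(1+h)^{-3/2}(1-3h)^{-1/2}\le e^{2|h|}.
\]
Thus $\E L_j^4\le2$. By the inequalities of Minkowski and H\"older, each summand of \eqref{eq:est} has $L^2$ norm at most $C(2ed)^J\sqrt V\,d/\rho$. The summands are independent given $\xi_x$, and $N\ge V(ed/\tau)^{2J}$. Hence $\widehat\Psi-\E[\widehat\Psi\mid\xi_x]$ has $L^2$ norm at most $C(d/\rho)(2\tau)^J$.
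\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
\textbf{Resources.} Since $1/(\tau\sigma)\le8\Lambda^2$, the lattice point in a jump costs $O(d\ell)$ bits. The rest of the jump uses Lemma~\ref{lem:send} with $W=\sqrt d$. By \eqref{eq:w} and the rule $\|\xi\|\le C_0\sqrt{d\ell}$, a step costs $O(\sqrt d\,\ell)$ bits. A group has $S=O(\sqrt d\,\ell)$ steps, so it costs $O(d\ell^2)$ bits. The final point costs $O(d\ell)$ bits. The total is
\[
O(Kd\ell^2)=O(d\rho^{-2/3}\Lambda^\alpha\ell^4).
\]
There are $K(S+1)mN$ probes and one further round per bit, which makes at most $V\Lambda^{C/\alpha}$ rounds. The bounds on the actions and on $\hat x$ follow from the server's projections.

\textbf{The ideal process.} Consider the following modification of the protocol. Every $\zeta$ has exactly the law $\cN(w,I_d)$, and the safeguards are omitted. The agent still computes $\widehat\Psi_k$ for its $k$-th query $x_k$, but gives the planner the rounding of the true value $\Psi(x_k)$. Let $o_k$ be the grid offset for that query.

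All answers are now within $\nu$ of the truth, so Lemma~\ref{lem:planner} applies. Since $S\tau\sigma\ge2r\log m$, every query is reached and answered. The query $x_k$ is a function of $o_1,\dots,o_{k-1}$. So are the current point $u$, the position in the schedule, and the choice of the $N$ rounds used for $x_k$.

The differences $\zeta-w$ are independent standard Gaussians, independent of all offsets. By the recursion following \eqref{eq:step}, the error $\xi$ at each position of the schedule is therefore standard Gaussian and independent of the offsets. Consequently, given $o_1,\dots,o_{k-1}$,
\[
\xi_{x_k}\sim\cN\Big(\frac{u-x_k}{\tau\sigma},I_d\Big),\qquad\|u-x_k\|\le\tau\sigma ,
\]
and Lemma~\ref{lem:extra} applies.

The offset $o_k$ is independent of $(x_k,\widehat\Psi_k)$. A randomly shifted grid of spacing $s$ rounds two fixed vectors differently with probability at most their $\ell_1$ distance divided by $s$. Hence
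\[
\P\big(\widehat\Psi_k\text{ and }\Psi(x_k)\text{ round differently}\big)\le\frac{d+1}{\nu}\,\E\|\widehat\Psi_k-\Psi(x_k)\|\le\frac{Cd^2}{\nu\rho}\,\Lambda^{-C_0}.
\]
Gaussian concentration also gives $\P(\|\xi\|>C_0\sqrt{d\ell})\le\Lambda^{-C_0}$ for each anchor.

\textbf{Coupling.} We can couple the real and ideal processes so that they agree until one of three events occurs: two roundings differ, some $\|\xi\|$ exceeds $C_0\sqrt{d\ell}$, or a transmitted sample differs from its ideal counterpart. Before that time the server's projections have no effect. The third event has probability at most $\delta=\Lambda^{-C_0}$ per anchor.

The number of queries, the number of anchors, and $d^2/(\nu\rho)$ are all at most $\Lambda^{C}$, with $C$ independent of $C_0$ and $\alpha$. For large $C_0$, the processes therefore agree throughout with probability at least $1-\epsilon$. On this event, Jensen's inequality and Lemma~\ref{lem:planner} give
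\[
f(\hat x)\le F(\hat x)\le F(x^\circ)+\epsilon\le\min_{\|x\|\le1}F(x)+3\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run the search on $f-f(0)$, with $V=2$ and $\rho=\epsilon^{1/p}$. For $f\in\cF_p$, smoothing raises the value at $x_*$ by at most $\rho^p=\epsilon$. So $f(\hat x)-f(x_*)\le4\epsilon$ with probability at least $1-\epsilon$. We always have $f(a)-f(x_*)\le(1+\|a\|)^2$. By Lemma~\ref{lem:search},
\[
R_T\le O(\ell)\,\Lambda^{C/\alpha}+4\epsilon T+36\epsilon T .
\]
This is $O(\epsilon T)$ under the condition on $T$. The same lemma gives the bit count.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We build an instance with $M$ nested levels, each hiding $n$ directions. Theorem~\ref{thm:lower} needs only $M=1$, and Theorem~\ref{thm:strong} uses the general case. The notation here is independent of Section~\ref{sec:alg}. Assume that
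\begin{equation}\label{eq:cond}
n^5\log^2(4MnT)\le c_0d^2,\qquad b\le dnM/20,
\end{equation}
where $c_0$ is a small universal constant. Set
\[
\gamma=\frac{1}{8n^{3/2}},\qquad\Delta=\frac{\gamma}{600},\qquad\chi=\frac{\sqrt\gamma}{8},\qquad\omega=\frac{\chi}{\sqrt n},\qquad q=\frac\Delta8,\qquad\lambda=\frac\Delta2 .
\]
Then
\begin{equation}\label{eq:small}
\omega\le\chi\le\tfrac1{20},\qquad\chi(4\chi+8\Delta)\le\gamma/8,\qquad d\omega^2\ge\frac{\log(4MnT)}{512\sqrt{c_0}} .
\end{equation}

\textbf{One level.} Draw $A$ as in Lemma~\ref{lem:random}(b), and let $\Pi$ be the projection onto its row space. Draw a uniformly random orthonormal sequence $v_1,\dots,v_n$ in $\ker A$. For $i\in[n]$, define
\begin{align*}
N_i(u)&=\frac{\ip{v_i}{u}+(4n-i)\gamma}{600n},\\
W_i(u)&=\max\big\{\ip wu:\ \|w\|\le1,\ |\ip w{v_j}|\le\omega\text{ for all }j\le i\big\},\\
h_i(u)&=\max\Big\{\max_{j\le i}N_j(u),\ \ \|\Pi u\|-4\Delta,\ \ W_i(u)-4\chi-4\Delta,\ \ \|u\|-2\Big\}.
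\end{align*}
The functions $N_j$ form the chain, and $W_i$ is the wall. Each $h_i$ is convex and $1$-Lipschitz, depends only on $A,v_1,\dots,v_i$, and satisfies $-4\Delta\le h_i(u)\le1+\|u\|$.

The unit vector $u_*=-n^{-1/2}\sum_jv_j$ has $\ip{v_j}{u_*}=-8n\gamma$, $\Pi u_*=0$ and $W_n(u_*)\le\chi$. Hence $h_n(u_*)=-4\Delta$.

When $i$ is understood, $u^\perp$ denotes the component of $u$ orthogonal to $v_1,\dots,v_i$. The definition of the wall gives
\begin{equation}\label{eq:wall}
\|u^\perp\|\le W_i(u)\le\|u^\perp\|+\chi\|u\| .
\end{equation}
Call $u$ \emph{$i$-critical} if $h_i(u)\le4\Delta$ and $\ip{v_i}u\le-\gamma/2$.

\begin{lemma}[\textbf{Later Directions are Hidden}]\label{lem:hide}
Suppose that $u$ is not $i$-critical, and that $|\ip{v_j}u|\le\omega\|u^\perp\|$ for all $j>i$. Then $h_n(u)=h_i(u)\ge2\Delta$ and $\partial h_i(u)\subseteq\partial h_n(u)$.
\end{lemma}
\begin{proof}
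Consider the walls first, and note that $W_n\le W_i$. If $u^\perp=0$, then by \eqref{eq:wall} both wall terms are at most $\chi(\|u\|-4)-4\Delta$. This is strictly less than $\max\{-4\Delta,\|u\|-2\}$, so neither is active.

If $u^\perp\neq0$, then every maximizer $w$ in $W_i(u)$ has $w^\perp$ parallel to $u^\perp$. By hypothesis, such a $w$ is also feasible for $W_n$. The subdifferential of a support function is its set of maximizers. Thus $W_n(u)=W_i(u)$ and $\partial W_i(u)\subseteq\partial W_n(u)$.

Now consider the chain. Let $t=\max\{h_i(u)-4\Delta,0\}$. By \eqref{eq:wall}, $\|u^\perp\|\le t+4\chi+8\Delta$. By \eqref{eq:small}, $\ip{v_j}u\le t+\gamma/8$ for $j>i$. There are two cases.
\begin{itemize}
\item If $t>0$, then $N_j(u)\le t+4\Delta=h_i(u)$ for $j>i$.
\item If $t=0$, then $\ip{v_i}u>-\gamma/2$, because $u$ is not $i$-critical. So $N_j(u)<N_i(u)$ for $j>i$, and $N_i(u)\ge(3n-\frac12)\gamma/(600n)\ge2\Delta$.
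\end{itemize}
In both cases $h_n(u)=h_i(u)\ge2\Delta$. The inclusion follows because the subdifferential of a maximum is the convex hull of the subdifferentials of its active terms.
\end{proof}

\textbf{Nesting the levels.} Draw $M$ independent copies of this construction, marked by a superscript $(k)$. Let $s_k=q^{k-1}/2$, $z_1=0$ and $z_{k+1}=z_k+s_ku_*^{(k)}$. The \emph{level-$k$ coordinates} of a point $x$ are $(x-z_k)/s_k$. For $\mu\in\{0,q\}$, define
\[
g_{k,i}(x)=s_k^2\,h_i^{(k)}\Big(\frac{x-z_k}{s_k}\Big)+\frac\mu2\|x-z_k\|^2,\qquad g=\max_{k\le M}g_{k,n},\qquad\phi=\mathrm{env}_\lambda g .
\]

\begin{lemma}[\textbf{Separation of Levels}]\label{lem:nest}
Let $l<k\le M$.
\begin{enumerate}
\item[(a)] If $h_n^{(l)}((x-z_l)/s_l)\ge2\Delta$, then $g_{k,n}(x)\le g_{l,n}(x)$.
\item[(b)] If $\|x-z_k\|\le3s_k$, then $g_{l,n}(x)\le-2\Delta s_l^2<g_{k,i}(x)$ for every $i$.
\end{enumerate}
Moreover, $\min\phi\le0$, and $\phi$ has a minimizer in the unit ball.
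\end{lemma}
\begin{proof}
Let $u$ and $e$ be the level-$l$ coordinates of $x$ and $z_k$. Then $\|e-u_*^{(l)}\|\le2q$ and $\|e\|\le2$.

For (a), the bounds $h_n^{(k)}\le1+\|\cdot\|$ and $s_k/s_l\le q$ give
\[
g_{k,n}(x)/s_l^2\le q^2+q\|u-e\|+\tfrac\mu2\|u-e\|^2\le\tfrac\mu2\|u\|^2+q(3\|u\|+5).
\]
Write $h=h_n^{(l)}(u)$, so that $h\ge\max\{2\Delta,\|u\|-2\}$. Then $q(3\|u\|+5)\le q(3h+11)\le(3q+\frac{11}{16})h\le h$, which proves (a).

For (b), we have $\|u-u_*^{(l)}\|\le5q$. So $g_{l,n}(x)/s_l^2\le-4\Delta+5q+2\mu\le-2\Delta$. On the other hand, $g_{k,i}\ge-4\Delta s_k^2>-2\Delta s_l^2$ everywhere.

Finally, $g_{M,n}(z_{M+1})=s_M^2(-4\Delta+\mu/2)<0$, and (b) shows that the other levels are also negative at $z_{M+1}$. Thus $\min g<0$. The function $g$ is coercive, and $g(x)\ge(2\|x\|-2)/4$. So its minimizers lie in the unit ball.
\end{proof}

\begin{lemma}[\textbf{The Server Cannot Pass All Directions}]\label{lem:main}
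Assume \eqref{eq:cond}. Run any $b$-bit protocol on noiseless observations of $\phi$. With probability at least $1/2$, all $T$ actions satisfy
\[
\phi(a_t)-\min\phi\ge\tfrac12\Delta\,q^{2(M-1)} .
\]
\end{lemma}
\begin{proof}
Fix all the randomness of the protocol. For $k\le M$ and $i\le n$, define the truncated function
\[
G_{k,i}=\max\{g_{1,n},\dots,g_{k-1,n},g_{k,i}\}.
\]
\emph{Run $(k,i)$} is the run of the protocol on $\mathrm{env}_\lambda G_{k,i}$. For its action $a_t$, let $x_t$ be the proximal point with respect to $G_{k,i}$, and let $u_t$ be the level-$k$ coordinates of $x_t$. Call round $t$ critical if $u_t$ is $i$-critical for level $k$. Let $\bar u_{k,i}$ be the level-$k$ coordinates of the \emph{action} in the first critical round, or $0$ if there is no such round. All these objects are determined by the levels before $k$ and by $A^{(k)},v_1^{(k)},\dots,v_i^{(k)}$.

\textbf{A good event.} Let $P_{k,i}$ be the projection onto the span of $\{v_j^{(k)},\bar u_{k,j}:j<i\}$. Let $\mathcal G$ be the event that the following hold for all $k$ and $i$.
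\begin{enumerate}
\item[(G1)] In run $(k,i)$, $|\ip{v_j^{(k)}}{u_t}|\le\omega\|u_t^\perp\|$ for all $t$ and all $j>i$.
\item[(G2)] $\|P_{k,i}v_i^{(k)}\|\le\chi$.
\item[(G3)] $\|A^{(k)}\|\le3\sqrt d$.
\end{enumerate}
Given the earlier levels, $A^{(k)}$, and any initial segment of the directions at level $k$, each later direction is uniform on the unit sphere of a subspace of dimension at least $d/4$. So Lemma~\ref{lem:random} and \eqref{eq:small} give
\[
\P(\mathcal G^c)\le2M(n^2T+n)e^{-cd\omega^2}+Me^{-d/2}\le1/4
\]
when $c_0$ is small. In the next two paragraphs we work on $\mathcal G$.

\textbf{Rounds that are not critical.} Consider such a round $t$ of run $(k,i)$. Lemma~\ref{lem:hide} applies to $u_t$ by (G1). Lemma~\ref{lem:nest}(a) then shows that no later level exceeds level $k$ at $x_t$. Hence $g(x_t)=G_{k,i}(x_t)$ and $\partial G_{k,i}(x_t)\subseteq\partial g(x_t)$. So $x_t$ is also the proximal point of $a_t$ for $g$, and
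\[
\phi(a_t)=\mathrm{env}_\lambda G_{k,i}(a_t)\ge g_{k,i}(x_t)\ge2\Delta s_M^2=\tfrac12\Delta q^{2(M-1)} .
\]
By induction on $t$, the true run plays the same actions as run $(k,i)$ up to and including the first critical round. If some run $(k,i)$ has no critical round, the conclusion of the lemma therefore holds, since $\min\phi\le0$.

\textbf{Critical rounds.} Suppose instead that every run has a critical round. Fix $(k,i)$ and drop the superscript. Write $P=P_{k,i}$ and $\bar u=\bar u_{k,i}$, and let $u=u_t$ for the first critical round $t$. From $h_i(u)\le4\Delta$ and \eqref{eq:wall},
\[
\|u\|\le3,\qquad\|\Pi u\|\le8\Delta,\qquad\|u^\perp\|\le4\chi+8\Delta .
\]
By Lemma~\ref{lem:nest}(b), only $g_{k,i}$ is active in $G_{k,i}$ at $x_t$. The optimality condition for $x_t$ then reads $\bar u-u\in\lambda(\partial h_i(u)+\mu u)$. So $\|\bar u-u\|\le2\lambda=\Delta$, and (G3) gives
\begin{equation}\label{eq:near}
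\|A\bar u\|\le3\sqrt d\,\|\Pi\bar u\|\le27\Delta\sqrt d .
\end{equation}
The vector $v_i-Pv_i$ has norm at most one and is orthogonal to the range of $P$, which contains $v_1,\dots,v_{i-1}$. By (G2) and \eqref{eq:small},
\[
|\ip{v_i-Pv_i}{u}|\ge|\ip{v_i}u|\,(1-\chi^2)-\chi\|u^\perp\|\ge\frac{3\gamma}8-\frac\gamma8=\frac\gamma4 .
\]
Hence $\bar u_{k,i}$ is at distance at least $\gamma/4-\Delta\ge\gamma/5$ from the span of $\bar u_{k,1},\dots,\bar u_{k,i-1}$.

Let $U_k$ have columns $\bar u_{k,1},\dots,\bar u_{k,n}$. Gram--Schmidt gives $\det(U_k^\top U_k)\ge(\gamma/5)^{2n}$. Hadamard's inequality and \eqref{eq:near} bound the Gram determinant of $A^{(k)}U_k$ by $(27\Delta\sqrt d)^{2n}$. Since $(135/600)^2<1/16$, we conclude that for every $k$,
\begin{equation}\label{eq:rare}
\mathrm{rank}\,U_k=n\quad\text{and}\quad\det\big(U_k^\top A^{(k)\top}A^{(k)}U_k\big)\le(d/16)^n\det(U_k^\top U_k).
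\end{equation}

\textbf{Counting.} Every column of every $U_k$ comes from an action of the true run. The server has at most $2^b$ action sequences, and this set of sequences does not depend on the instance. Fix one sequence, and assign one round to each pair $(k,i)$. Form the matrices $U_k$ from the level-$k$ coordinates of the selected actions.

Now $U_k$ depends on the instance only through $z_k$, and hence only on the levels before $k$. Conditioning on one level at a time, Lemma~\ref{lem:random}(b) shows that \eqref{eq:rare} holds for all $k$ with probability at most $2^{-nM\lfloor d/8\rfloor}$. By a union bound, the probability that $\mathcal G$ holds and every run has a critical round is at most
\[
2^b\,T^{nM}\,2^{-nM\lfloor d/8\rfloor}\le1/4 .
\]
Here we used $b\le dnM/20$, together with $\log_2T\le d/20$ and $d\ge120$, which follow from \eqref{eq:cond}. Since $\P(\mathcal G^c)\le1/4$, the lemma is proved.
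\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $M=1$, $\mu=0$ and $n=\lceil20b/d\rceil$. The hypothesis gives $n\le21c(d/\log T)^{2/5}\le T$, so \eqref{eq:cond} holds when $c$ is small. We have $\phi\in\cF_1$ and $\lambda\phi\in\cF_2$, and observing one is equivalent to observing the other. By Lemma~\ref{lem:main}, the regret averaged over the random instance is at least $T\Delta/4$ in the first case and $T\Delta^2/8$ in the second. Finally, $\Delta=n^{-3/2}/4800\ge c(d/b)^{3/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:strong}}\label{app:strong}
\begin{proof}[Proof of part (i)]
Call a pair $(z,R)$ with $R\le1$ \emph{valid} if $\|z-x_*\|\le R$. The protocol starts from $(0,1)$.

\textbf{Halving the radius.} For a valid pair, the function $x\mapsto(f(z+Rx)-f(z))/R^2$ lies in $\mathcal S_\kappa$ and satisfies \eqref{eq:normal}. Two plays give one observation of it, with variance at most $V=2/R^4$. Run Algorithm~\ref{alg} with $\epsilon=\rho^2=1/(32\kappa)$. Smoothing raises the value at the minimizer by at most $\epsilon/2$. So, with probability at least $1-\epsilon$, the output is $4\epsilon$-optimal. By strong convexity it is then within distance $\sqrt{8\kappa\epsilon}=1/2$ of the minimizer, and $(z+R\hat x,R/2)$ is valid.

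\textbf{Checking the result.} An \emph{attempt} consists of $\lceil\log_2(8\kappa)\rceil$ successive halvings, followed by a test. Let $z'$ be the last center. If the attempt starts from a valid pair, then with probability at least $7/8$ we have $\|z'-x_*\|\le R/(8\kappa)$, and hence $\|\nabla f(z')\|\le R/(8\kappa)$.

For the test, the agent estimates $\nabla f(z')$ by forward differences with step $R/(8\kappa\sqrt d)$. Their bias has norm at most $R/(16\kappa)$. With medians of means, $(d\kappa)^CR^{-4}\log T$ plays make the total error at most $R/(8\kappa)$, except with probability $T^{-2}$. The agent sends one bit, and accepts if the estimate has norm at most $R/(4\kappa)$. On acceptance the pair becomes $(z',R/2)$. Otherwise it is unchanged.

When the estimate is accurate, acceptance implies $\|z'-x_*\|\le\kappa\|\nabla f(z')\|\le3R/8$, so the new pair is valid. An attempt from a valid pair is accepted with probability at least $7/8-T^{-2}\ge1/2$.

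\textbf{Regret and bits.} All centers in an attempt are within $10R$ of its starting center. By Lemma~\ref{lem:search}, an attempt from a valid pair has expected regret $O(R^2\log(d\kappa))$ per round. Its total expected regret is therefore at most $QR^{-2}\log T$, where $Q=(d\kappa)^{C/\alpha}$.

The protocol stops once $R\le R_0:=(Q\log(T)/T)^{1/4}$, or after $C\log T$ attempts. It then plays its current center. At most $\lceil\frac14\log_2T\rceil$ acceptances are needed. By a Chernoff bound and a union bound over the tests, the probability of reaching an invalid pair or running out of attempts is $O(1/T)$. The centers always have norm $O(1)$, so this event adds $O(\log(d\kappa))$ to the regret.

At each radius, the expected number of attempts from a valid pair is at most two. Summing over the radii gives
\[
R_T\le CQR_0^{-2}\log T+TR_0^2+O(\log(d\kappa))=O\big(\sqrt{QT\log T}\big).
\]
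If the horizon ends earlier, the regret is only smaller. There are $O(\log\kappa\,\log T)$ calls to Algorithm~\ref{alg}, each with $\rho^{-2/3}=O(\kappa^{1/3})$ and $\Lambda=32d\kappa$. Lemma~\ref{lem:search} gives the stated number of bits.
\end{proof}

\begin{proof}[Proof of part (ii)]
Use the construction of Appendix~\ref{app:lower} with $\mu=q$. The function $\lambda\phi$ lies in $\cF_2$, and is strongly convex with parameter
\[
\frac{\lambda\mu}{1+\lambda\mu}=\frac{1}{1+16/\Delta^2}.
\]
Let $n$ be the largest integer for which $1+16/\Delta^2\le\kappa$. Then $\lambda\phi\in\mathcal S_\kappa$, $n=\Theta(\kappa^{1/3})$, and $q^2\ge1/(4\kappa)$.

Take $M=\lfloor\log T/(5\log(4\kappa))\rfloor$. This is at least one, because $T\ge d^6\ge(4\kappa)^5$. The upper bound on $\kappa$ gives the first condition in \eqref{eq:cond}. If $b\le dnM/20$, then Lemma~\ref{lem:main} yields an instance with
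\[
R_T\ge\frac T2\cdot\frac{\lambda\Delta}{2}\,q^{2(M-1)}=8q^{2M}T\ge(4\kappa)^{-M}T\ge T^{4/5}.
\]
So a protocol with $R_T\le T^{3/4}$ must have $b>dnM/20\ge c\,d\,\kappa^{1/3}\log T/\log\kappa$.
\end{proof}
\end{document}
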